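# Normal cones to infinite intersections: a hierarchy in the dimension of the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let an epi-Lipschitz set in Euclidean space be given by constraints $\varphi(x)\in\mathcal C^\varphi\subset\mathbb R^d$ whose derivatives are equicontinuous and uniformly surjective at a point where the tangent cone is a half-space. For $d=1$ the basic normal cone is then a ray. We show that for $d=2$ the possible normal cones are exactly those with a compact section star-shaped about that ray. For every cone we determine, to within one, the least $d$ which can produce it. Each increase of $d$, up to the dimension of the space, produces new cones, already with affine maps and a single nonconvex polyhedral cone.

**Key words:** Basic normal cone, infinite intersection, disjunctive constraint, lower bound.

## 1 Introduction

A multiplier rule for minimization over a set $\mathcal A$ is only as informative as our knowledge of the basic normal cone $N(\bar x;\mathcal A)$. Seidman [11] estimated this cone when $\mathcal A$ is given by infinitely many inequalities $\varphi(x)\ge0$. Under equicontinuity of the derivatives and a uniform qualification condition, every normal to $\mathcal A$ is a normal to the linearization of the almost active constraints. Mordukhovich and Nghia [5, Thm. 4.2] proved the corresponding equality and identified the cone with the regular normal cone. In finite dimensions this gives
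$$N(\bar x;\mathcal A)=N(0;\mathcal T),\tag{1}$$
where $\mathcal T$ is the tangent cone. In particular, if $\mathcal T$ is a half-space there is only one normal direction.

In [11, Remark 4.5] Seidman turns to vector constraints,
$$\mathcal A=\{x:\ \varphi(x)\in\mathcal C^\varphi\text{ for all }\varphi\in\Phi\}.\tag{2}$$
Convex cones $\mathcal C^\varphi$ reduce to the scalar case. He conjectures, without fixing a statement, that some counterpart of his theorem holds for nonconvex polyhedral cones of bounded dimension and with a bounded number of faces. The counterpart cannot be (1) itself.

**Example 1.1.** In $\mathbb R^3$ impose $z\ge0$, together with the requirement that at least one of $z-y_2^2\pm y_1$ be nonnegative. Then $\mathcal A=\{z\ge\max(0,y_2^2-|y_1|)\}$. The tangent cone and the linearized system at the origin are both the half-space $z\ge0$. However, the normal cone is generated by the whole segment $\{(t,0,-1):|t|\le1\}$.

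Our concern is with what the two proposed bounds do imply. With no bound on dimension there is no restriction, since any set is given by the single constraint $x\in\mathcal A$. We thus have two questions:

1. Does a bound $d$ on the dimensions restrict the normal cone, however many constraints there are?
2. Does much further restriction come from requiring polyhedral cones with few faces?

We work in finite dimensions, with $\mathcal A$ locally a Lipschitz epigraph and with derivatives equicontinuous and uniformly surjective at $\bar x$. The normal cone is then generated by $K\times\{-1\}$ for a compact set $K\subset\mathbb R^n$.

The answer to the first question is yes. Every point of $K$ must be *linked* to the normals of $\mathcal T$ inside some affine section of $K$ of dimension at most $d$ (Theorem 3.2). Linking is a weak form of connectedness, defined in Section 2. This is our counterpart of (1), and it requires nothing of the sets $\mathcal C^\varphi$.

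When $\mathcal T$ is a half-space we also prove a converse, which answers the second question negatively in that case. If sections of dimension $d-1$ suffice for linking, then $K$ occurs for countably many *affine* maps and the one cone
$$\mathcal C_d=\{\zeta\in\mathbb R^d:\ \max_i\zeta_i\ge0\},\tag{3}$$
which has $d$ facets. Thus the least dimension needed to produce $K$ is determined by the geometry of $K$ to within one. Theorem 3.1 determines it exactly in several cases and shows that both values occur.

**Example 1.2.** Let $\mathcal T$ be the upper half-space and $n\ge2$. Constraints with values in $\mathbb R^2$ produce every compact $K$ which is star-shaped about $0$, and no other. A sphere through $0$ needs $d=3$, whatever $n$ may be. The arc $\{(t,t^2,\dots,t^n):0\le t\le1\}$ needs $d=n+1$, the dimension of the whole space.

**Remark 1.3.** Upper estimates for general infinite intersections and suprema are given in [6, 7, 8]. These bound the cone for a given system, whereas we ask which cones can occur. Representations as suprema of minima of affine functions belong to abstract convexity [10]. The closest realization results known to us are those of Borwein, Fabian, Kortezov and Loewen [1] on gradient ranges of bumps, and of Daniilidis, Deville and Tapia-García [3]. The latter obtain every compact connected set with nonempty interior as a limiting subdifferential of a differentiable function. From this line of work we take the idea of nesting small bumps along a chain of gradients. These realization results place no restriction on how the epigraph is presented, and that restriction is our subject. ■

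## 2 Setting, notation, hypotheses

We take $\mathcal X=\mathbb R^n\times\mathbb R$, with points $x=(y,z)$, and $\bar x=0$. Let $\mathcal A$ be given by (2) in a ball $\mathcal U$ about $0$, with $\varphi:\mathcal U\to\mathbb R^{d_\varphi}$ and arbitrary sets $\mathcal C^\varphi$. For $1\le d\le n+1$ we call this a *$d$-presentation* if each $d_\varphi\le d$ and the following hold.

**(H1)** Each $\varphi$ is Fréchet differentiable on $\mathcal U$, and $\xi^\varphi=\varphi'(0)$ has a right inverse $R^\varphi$ with $\|R^\varphi\|\le1$.

**(H2)** For each $\gamma>0$ there is $\beta(\gamma)>0$ such that $\|\varphi'(x)-\xi^\varphi\|\le\gamma$ whenever $|x|\le\beta(\gamma)$ and $\varphi\in\Phi$.

**(H3)** Near $0$, the set $\mathcal A$ is the epigraph of an $L$-Lipschitz function $f$ with $f(0)=0$.

[Here (H1) is the vector form of the normalization in [11], and (H2) is the uniformity condition there. For scalar inequalities, the qualification condition of [11] then gives (H3) at a boundary point, after a rotation.]

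We write $\hat\partial$ and $\partial$ for the regular and basic subdifferentials. Thus $p\in\hat\partial f(y)$ means that $f(y+u)\ge f(y)+p\cdot u-o(|u|)$, and $\partial f(y)$ consists of the limits of such $p$ at points tending to $y$. We use the following standard facts about locally Lipschitz functions [4, 9].

- The map $\partial f$ is locally bounded and has closed graph.
- *Sum rule.* At a local minimizer $y$ of $f_1+f_2$ one has $0\in\partial f_1(y)+\partial f_2(y)$.
- A subgradient of a finite minimum is a subgradient of an active function. A subgradient of a finite maximum is a convex combination of subgradients, one for each active function.
- The convex hull $\operatorname{conv}\partial f(y)$ is also the convex hull of the compact set of limits of gradients $\nabla f(y_k)$ with $y_k\to y$. Hence its extreme points are such limits.

The tangent cone $\mathcal T$ is the epigraph of the Lipschitz, positively homogeneous function $g(u)=\liminf_{t\downarrow0}f(tu)/t$. Compactness of the unit sphere gives
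$$f(u)\ge g(u)-o(|u|).\tag{4}$$
Set
$$K=\partial f(0),\qquad K_0=\partial g(0).$$
Then $K\times\{-1\}$ generates $N(0;\mathcal A)$, and $K_0\times\{-1\}$ generates $N(0;\mathcal T)$. One always has $\partial g(u)\subset K_0\subset K$ [9, Prop. 6.27]. We call the presentation *flat* if $g=0$, in which case $K_0=\{0\}$.

**Definition 2.1.** *Let $K_0\subset K$ be compact, and let $W$ be an affine subspace meeting $K_0$. An $\varepsilon$-chain in $W$ is a sequence $q_1,\dots,q_m$ in $K\cap W$ with*
$$\operatorname{dist}\big(q_j,\ \operatorname{conv}[(K_0\cap W)\cup\{q_1,\dots,q_{j-1}\}]\big)<\varepsilon\qquad(1\le j\le m).$$
*A point $p$ is linked to $K_0$ in $W$ if, for every $\varepsilon>0$, it is the last term of an $\varepsilon$-chain in $W$.*

**Lemma 2.2.** *A point $p\in K\cap W$ fails to be linked to $K_0$ in $W$ if and only if there is a compact convex $E\subset W$ which contains $K_0\cap W$, omits $p$, and has positive distance from $(K\cap W)\setminus E$.*

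PROOF: Given such an $E$, all $\varepsilon$-chains with small $\varepsilon$ stay in $E$. Conversely, suppose no $\varepsilon$-chain ends at $p$, and let $E$ be the closed convex hull of all last terms of $\varepsilon$-chains. It contains $K_0\cap W$. Since chains can be concatenated, any point of $K\cap W$ at distance less than $\varepsilon$ from $E$ is itself a last term. So $E$ has the stated properties. ■

**Definition 2.3.** *Let $K\subset\mathbb R^n$ be compact with $0\in K$.*

- *The linking dimension $\ell(K)$ is the least $r$ such that each $p\in K$ is linked to $\{0\}$ in some linear subspace of dimension at most $r$, which may depend on $p$.*
- *The presenting dimension $d_*(K)$ is the least $d$ for which some flat $d$-presentation has $\partial f(0)=K$.*

*Either number is $\infty$ if there is no such integer.*

On a line, Lemma 2.2 shows that $p$ is linked to $\{0\}$ exactly when $[0,p]\subset K$. Thus
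$$\ell(K)\le1\iff K\text{ is star-shaped about }0.\tag{5}$$

We say that $K$ is *in convex position* if all its points are extreme in $\operatorname{conv}K$. For such $K$, a point $p$ is linked to $\{0\}$ in $W$ exactly when $p$ and $0$ lie in the same component of $K\cap W$. [A connected set contains $\varepsilon$-chains. If the components differ, split $K\cap W$ into disjoint compact sets $K_1\ni0$ and $K_2\ni p$, and take $E=\operatorname{conv}K_1$.]

## 3 Main theorem

**Theorem 3.1.** *For every compact $K\subset\mathbb R^n$ containing $0$,*
$$\ell(K)\le d_*(K)\le\ell(K)+1.\tag{6}$$
*Moreover:*

*(a) If $\ell(K)<\infty$, then $K$ occurs for a flat presentation by countably many affine maps, each with the cone $\mathcal C_{\ell(K)+1}$.*

*(b) One has $d_*(K)=\ell(K)+1$ if $\ell(K)\le2$ or if $K$ is in convex position. In particular, $d_*(K)\le2$ if and only if $K$ is star-shaped about $0$.*

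*(c) There is $K\subset\mathbb R^4$ with $d_*(K)=\ell(K)=3$.*

The lower bounds are proved in this section and the constructions are given in the next. The first lower bound does not need flatness.

**Theorem 3.2.** *For any $d$-presentation, each $p\in K$ is linked to $K_0$ in an affine subspace of dimension at most $d$. If $p$ is extreme in $\operatorname{conv}K$, then dimension at most $d-1$ suffices.*

The presentation enters only through the next lemma. The idea is that a violated constraint remains violated along a nearly flat level set of codimension at most $d$.

**Lemma 3.3.** *Given a $d$-presentation and $y_k\to0$, there are a subsequence, a subspace $V\subset\mathbb R^n$ of dimension $d-1$, and $m\in\mathbb R^n$ with the following property. For each $\varepsilon>0$ there is $\rho>0$ such that, for all large $k$,*
$$f(y_k+u)-f(y_k)\ge m\cdot u-\varepsilon|u|\qquad(u\in V^\perp,\ |u|\le\rho).\tag{7}$$
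*Consequently $g(u)\ge m\cdot u$ on $V^\perp$.*

PROOF: Let $\gamma\le\frac12$, and take $\beta=\beta(\gamma)$ so small that (H3) applies on the ball of radius $\beta$. On this ball each $\psi=\varphi-\xi^\varphi$ is $\gamma$-Lipschitz. If $h\in\ker\xi^\varphi$ and $|x|,|h|\le\beta/3$, the map
$$e\mapsto R^\varphi[\psi(x)-\psi(x+h+e)]$$
is a contraction of the ball $|e|\le2\gamma|h|$ into itself. Its fixed point satisfies $\varphi(x+h+e)=\varphi(x)$.

The function $D(y,z)=f(y)-z$ is $(L+1)$-Lipschitz and is positive off $\mathcal A$. Hence
$$\varphi(x)\notin\mathcal C^\varphi\quad\Longrightarrow\quad D(x+h)\ge-2\gamma(L+1)|h|.\tag{8}$$

Put $x_k=(y_k,f(y_k))$. For large $k$ and $j$, the point $x_k-(0,1/j)$ violates some constraint $\varphi$. Choose a subspace $H_{k,j}\subset\ker\xi^\varphi$ of dimension $n+1-d$. Along subsequences, $H_{k,j}\to H_k$ as $j\to\infty$, and then $H_k\to H$. These choices do not depend on $\gamma$.

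Let $j\to\infty$ in (8), and compare each $h\in H$ with its projection on $H_k$. For large $k$ this gives
$$f(y_k+u)-f(y_k)-\zeta\ge-3\gamma(L+1)|h|\qquad(h=(u,\zeta)\in H,\ |h|\le\beta/4).$$
For small $\gamma$ this excludes $(0,1)\in H$. So $H$ is the graph of a linear function $u\mapsto m\cdot u$ over a subspace $V^\perp$ of dimension $n+1-d$, and (7) follows. Letting $k\to\infty$ in (7) gives the assertion about $g$. ■

PROOF OF THEOREM 3.2: Choose $y_k\to0$ and $p_k\in\hat\partial f(y_k)$ with $p_k\to p$. If $p$ is extreme, choose them with $p_k=\nabla f(y_k)$. Take $V$ and $m$ from Lemma 3.3.

The function $g(u)-m\cdot u+(L+|m|)\operatorname{dist}(u,V^\perp)$ is minimized at $0$, so the sum rule gives a point of $K_0\cap(m+V)$. We may use this point as $m$ in (7). Subtracting $m\cdot y$ from $f$ merely translates all subgradients. We therefore assume that $m=0\in K_0$, and set
$$W=V+\mathbb Rp.$$
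Then $\dim W\le d$. If $p_k=\nabla f(y_k)$, then (7) bounds the $V^\perp$-component of $p_k$ by $\varepsilon$ for large $k$. In that case $p\in V$ and $\dim W=d-1$.

Suppose $p$ is not linked to $K_0$ in $W$. Let $Q$ be a small closed convex neighborhood, in $W$, of the set $E$ of Lemma 2.2, and let $\Sigma$ be its boundary in $W$. Then
$$K_0\cap W\subset Q,\qquad p\notin Q,\qquad \Sigma\cap K=\emptyset.$$
Let $P$ be the orthogonal projection on $W$, and put $\sigma(u)=\max_{q\in Q}q\cdot u$. Note that
$$\partial\sigma(u)\subset\Sigma\quad\text{whenever }Pu\ne0.\tag{9}$$

Our first step is to show that
$$g(u)+\sigma(-u)\ge0\qquad(u\in\mathbb R^n).\tag{10}$$
For $v\in W$ put $\bar g(v)=\inf\{g(u):Pu=v\}$. Since $g\ge0$ on $W^\perp\subset V^\perp$, this is a finite Lipschitz function with $\bar g(0)=0$.

Suppose $\bar g$ has gradient $q\in W$ at $v$. Given $\varepsilon>0$, choose $\delta>0$ such that
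$$\bar g(v')-q\cdot v'\ge\bar g(v)-q\cdot v-\varepsilon\delta\qquad(|v'-v|=\delta).$$
Choose $u_0$ with $Pu_0=v$ and $g(u_0)<\bar g(v)+\varepsilon\delta$. On the cylinder $|Pu-v|\le\delta$ the function $g(u)-q\cdot u+2\varepsilon|u-u_0|$ is coercive, and its boundary values exceed its value at $u_0$. The sum rule at an interior minimizer gives $\operatorname{dist}(q,K_0)\le2\varepsilon$.

Thus $\nabla\bar g\in K_0\cap W\subset Q$ almost everywhere. It follows that $\bar g(0)-\bar g(v)\le\sigma(-v)$, which gives (10).

Our second step transfers (10) to $f$ near $y_k$. Fix $\varepsilon,\rho>0$ such that
$$\operatorname{dist}(\partial f(y),\Sigma)>2\varepsilon\qquad(|y|\le2\rho).\tag{11}$$
Decrease $\rho$ so that (7) holds and, by (4), $f(u)\ge g(u)-\varepsilon|u|/2$ for $|u|\le\rho$. We claim that, for large $k$,
$$\Psi(u):=f(y_k+u)-f(y_k)+\sigma(-u)+\varepsilon|u|\ge0\qquad(|u|\le\rho).\tag{12}$$
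For $|u|=\rho$, (10) gives $\Psi(u)\ge\varepsilon\rho/2-2L|y_k|>0$. For $Pu=0$, (7) gives $\Psi(u)\ge0$. A negative minimum would therefore occur at an interior point with $Pu\ne0$. There the sum rule and (9) contradict (11). This proves (12).

Finally, fix such a $k$ with $|p_k-p|\le\varepsilon$, and choose $e\in W$ with $p\cdot e>\sigma(e)$. For $t>0$ let $u_t$ minimize
$$\Theta_t(u)=f(y_k+u)-f(y_k)+\sigma(te-u)+2\varepsilon|u|$$
over $|u|\le\rho$. By (12) and the subadditivity of $\sigma$,
$$\varepsilon|u_t|-t\sigma(-e)\le\Theta_t(u_t)\le\Theta_t(0)=t\sigma(e).\tag{13}$$
Hence $u_t\to0$ as $t\to0$. For small $t$ the minimizer is interior, so the sum rule, (9) and (11) force $Pu_t=te$. Since $p_k\in\hat\partial f(y_k)$, we then have, for small $t$,
$$\Theta_t(u_t)\ge p_k\cdot u_t+\varepsilon|u_t|\ge p\cdot u_t=t\,p\cdot e>t\sigma(e).$$
This contradicts (13). ■

For flat presentations with $d=2$, one dimension can be saved at every point of $K$.

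**Theorem 3.4.** *For a flat 2-presentation, $K$ is star-shaped about $0$.*

PROOF: Suppose $p\in K$ and $\theta p\notin K$, where $0<\theta<1$. Choose $p_k\in\hat\partial f(y_k)$ with $(y_k,p_k)\to(0,p)$, and write $F_k(u)=f(y_k+u)-f(y_k)$. There is $\eta>0$ such that $\operatorname{dist}(\theta p_k,\partial f(y))>\eta$ for all small $y$ and large $k$. Choose $S_k>0$ with $S_k\to0$ and $|y_k|/S_k\to0$.

We first construct a path of descent, as in the decrease principle of [2]. On a small ball $|u-u_0|\le t$ near $0$, the function $F_k(u)-\theta p_k\cdot u+\eta|u-u_0|$ has no interior minimizer, by the sum rule. So some step of length $t$ from $u_0$ lowers $F_k(u)-\theta p_k\cdot u$ by at least $\eta t$. Iterate from $0$, let $t\to0$, and apply the Arzelà–Ascoli theorem. We obtain a 1-Lipschitz path $c_k$ with $c_k(0)=0$ and
$$F_k(c_k(s))\le\theta p_k\cdot c_k(s)-\eta s\qquad(0\le s\le S_k).\tag{14}$$

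For small $s>0$ the left side is at least $p_k\cdot c_k(s)-\eta s/2$, so $p_k\cdot c_k(s)<0$. At $s=S_k$ it is at least $-o(S_k)$, by (4) and flatness, so $p_k\cdot c_k(S_k)>0$ for large $k$. Let $s_k$ be the first positive zero of $p_k\cdot c_k$, and put $b_k=c_k(s_k)$. Then
$$F_k(c_k(s))\le-\eta s\qquad(0\le s\le s_k).\tag{15}$$
Since $p_k\cdot b_k=0$, there is $\tau_k\in(0,1)$ with $F_k(\tau_kb_k)\ge-\tau_ks_k/k$.

Apply Lemma 3.3 to the points $y_k+\tau_kb_k$. Now $V^\perp$ is a hyperplane, and $m\cdot u$ vanishes on it because $g=0$. Fix $0<\varepsilon\le\eta/3$, take $k$ large, and abbreviate $\tau=\tau_k$, $b=b_k$. We obtain
$$F_k(\tau b+u)\ge-\varepsilon\tau s_k-\varepsilon|u|\qquad(u\in V^\perp,\ |u|\le2s_k).\tag{16}$$

The hyperplane $\tau b+V^\perp$ weakly separates $0$ from $b$, so it contains a point $a=c_k(s)$ with $s\le s_k$. Comparing (15) and (16) at $a$ gives $\eta s\le2\varepsilon\tau s_k+\varepsilon s$. Hence
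$$|a|\le s\le3\varepsilon\tau s_k/\eta\le\tau s_k.$$
Now use (16) with $u=\frac{1-\tau}{\tau}(\tau b-a)$. The point $\tau b+u=b-\frac{1-\tau}{\tau}a$ is within $3\varepsilon s_k/\eta$ of $b$. Therefore
$$-\eta s_k\ge F_k(b)\ge-3\varepsilon s_k-3L\varepsilon s_k/\eta,$$
which is false for small $\varepsilon$. ■

## 4 Constructions

By a *profile* on a subspace $V$ we mean a Lipschitz function $h:V\to\mathbb R$ vanishing for $|v|\ge1$. We write $\partial h(V)$ for the compact set of all its subgradients, which contains $0$. We first turn a chain into a profile.

**Lemma 4.1.** *Let $q_0=0$ and $q_1,\dots,q_m\in V$, with $m\ge1$, satisfy $\operatorname{dist}(q_j,\operatorname{conv}\{q_0,\dots,q_{j-1}\})<\varepsilon$ for $1\le j\le m$. Then there is a profile $h$ with $\nabla h(0)=q_m$, all of whose subgradients lie within $2\varepsilon$ of $\{q_0,\dots,q_m\}$.*

PROOF: Put $\psi_j(v)=q_j\cdot v+2\varepsilon\max(0,|v|-2^{-j})$. Starting with $h_0=0$, define
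$$h_j=\min(h_{j-1},\psi_j)\ \text{ for }|v|\le2^{1-j},\qquad h_j=h_{j-1}\ \text{ elsewhere}.$$
Inductively, $h_j(v)=\min_{i\le j}q_i\cdot v$ for $|v|\le2^{-j}$. On the sphere $|v|=2^{1-j}$ we therefore have
$$\psi_j(v)=q_j\cdot v+\varepsilon|v|>\min_{i<j}q_i\cdot v=h_{j-1}(v),$$
so the two definitions of $h_j$ agree near that sphere.

At the last step replace $\psi_m$ by $\psi_m-\eta$, with $\eta>0$ small enough to preserve the strict inequality, and call the result $h$. Near $0$ it equals $q_m\cdot v-\eta$. Locally it is a finite minimum of functions, each of which has its subgradients within $2\varepsilon$ of some $q_j$. ■

Next we insert a sequence of profiles into one function, without increasing the dimension of the constraints. Fix $1\le r\le n$ and $L\ge1$. Let $h_k$ be $L$-Lipschitz profiles on subspaces $V_k$ of dimension $r$. Note that $|h_k|\le L$.

Put $y_k=4^{-k}e_1$ and $\delta_k=4^{-k-1}$, so the balls $B(y_k,2\delta_k)$ are disjoint. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ for $|w|\le\frac14$ and to $0$ for $|w|\ge\frac12$. Set
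$$\lambda_k(w)=c\,\delta_k^2\,\chi(w/\delta_k),$$
where $0<c\le1/(8L)$ is so small that $\|\lambda_k''\|\le1/L$. Write $y=y_k+v+w$ with $v\in V_k$ and $w\in V_k^\perp$, and define
$$G_k(y)=\lambda_k(w)\,h_k\big(v/\lambda_k(w)\big),\qquad f(y)=2|y|^2+\sum_kG_k(y),\tag{17}$$
with $G_k=0$ where $\lambda_k(w)=0$.

**Lemma 4.2.** *The function $f$ is locally Lipschitz with $f(0)=0$ and $\nabla f(0)=0$. Every subgradient of $G_k$ is within $O(\delta_k)$ of $\partial h_k(V_k)$. The epigraph of $f$ has an $(r+1)$-presentation by countably many affine maps and the cone $\mathcal C_{r+1}$.*

PROOF: The function $\lambda h_k(v/\lambda)$ is $L$-Lipschitz in $v$ and $2L$-Lipschitz in $\lambda\ge0$, so the $G_k$ are uniformly Lipschitz. Also $G_k$ is supported in $B(y_k,\delta_k)$, and $|G_k|\le\delta_k^2$. Hence $f$ is locally Lipschitz and $|f(y)|\le3|y|^2$.

Fix $k$ and $y=y_k+v+w$. We drop the index from $G,h,\lambda$, and regard $\lambda$ as a function on $V_k^\perp$. Let $u=v/\max(|v|,\lambda(w))$, or any unit vector of $V_k$ if the denominator vanishes. For $w'\in V_k^\perp$ and $\mu=\lambda(w')-\lambda(w)$ we have
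$$G(y_k+v+\mu u+w')=G(y)+\mu h(u).\tag{18}$$
Indeed, if $|v|<\lambda(w)$, then $v+\mu u=\lambda(w')u$. Otherwise $|u|=1$ and $|v+\mu u|\ge\lambda(w')$, and all terms vanish.

Let $a+b\in\hat\partial G(y)$, with $a\in V_k$ and $b\in V_k^\perp$. Holding $w$ fixed shows that $a\in\partial h(V_k)$. Differentiating (18) in $w'$ at $w$ gives $b=(h(u)-a\cdot u)\nabla\lambda(w)=O(\delta_k)$. Taking limits proves the assertion about subgradients.

For any $y'=y_k+v'+w'$, (18) gives
$$G(y')\ge G(y)+\mu h(u)-L|v'-v-\mu u|.$$
Replacing $\mu$ by $\tilde\mu=\nabla\lambda(w)\cdot(w'-w)$ changes the right side by at most $2L|\mu-\tilde\mu|\le|y'-y|^2$. Let $s_0,\dots,s_r$ be the vertices of a regular simplex in $V_k$ circumscribed about the ball $|v|\le L$. Then
$$G(y')\ge\min_{0\le i\le r}a_i(y')-|y'-y|^2,\tag{19}$$
where
$$a_i(y')=G(y)+\tilde\mu h(u)+s_i\cdot(v'-v-\tilde\mu u).$$
The $a_i$ are affine and equal $G(y)$ at $y$. Their gradients are bounded independently of $k$ and $y$. These gradients are affinely independent, since their $V_k$-components are the $s_i$.

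Given $y$, now choose $k$ so that $y\notin B(y_j,2\delta_j)$ for all $j\ne k$. Then $\sum_{j\ne k}G_j(y')$ vanishes at $y'=y$ and is everywhere at least $-|y'-y|^2$. The functions
$$b_{y,i}(y')=a_i(y')+2|y'|^2-2|y'-y|^2$$
are still affine. By (19), $f\ge\min_ib_{y,i}$, with equality at $y$.

Let $y$ range over a countable dense subset of the unit ball. The gradients of the $b_{y,i}$ are uniformly bounded, so $f=\sup_y\min_ib_{y,i}$ on that ball. The epigraph is therefore given there by the constraints
$$\varphi_y(y',z)=\big(z-b_{y,i}(y')\big)_{i=0}^r\in\mathcal C_{r+1}.$$
Each $\varphi_y'$ is surjective, by affine independence. Multiplying $\varphi_y$ by a positive constant gives (H1) without changing the constraint, and (H2) is trivial. ■

[The scalar components of the $\varphi_y$, once normalized, satisfy the qualification condition of [11] with the common direction $(0,1)$.]

The following example intersects two of these systems and proves Theorem 3.1(c).

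**Example 4.3.** Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product, and let $\Omega$ be the set of cube roots of unity. Choose smooth $s_k:[0,\infty)\to[0,\frac14]$ which equal $\frac14$ near $0$, vanish for $t\ge\frac14$, and satisfy $|ts_k'(t)|\le1/k$. For $j=1,2$ and $v\in\mathbb C$ put
$$\psi_{j,k}(v)=\tfrac12+\min_{\omega\in\Omega}\big(\omega e^{ijs_k(|v|)}\big)\cdot v.$$
The minimum lies between $-|v|$ and $-|v|/2$. Each function under the minimum is smooth, with gradient within $2/k$ of $\omega e^{ijs_k(|v|)}$. Thus $\max(0,\psi_{j,k})$ is a 3-Lipschitz profile.

Place these profiles on the $j$-th coordinate plane to obtain $G_{j,k}\ge0$ and $f_j$ from (17), with the same $c$ and $\chi$ for both $j$. The union of the two constraint systems is a flat 3-presentation of the epigraph of $f=\max(f_1,f_2)$. We claim that $K=\partial f(0)$ satisfies
$$p:=\tfrac12(e^{i/4},e^{i/2})\in K\subset S\cup\Delta,\tag{20}$$
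where, with $\omega,\omega'$ ranging over $\Omega$,
$$S=\{(t\omega e^{is},(1-t)\omega'e^{2is}):0\le t\le1,\ 0\le s\le\tfrac14\},$$
$$\Delta=\{(t_1\omega,t_2\omega'):t_1,t_2\ge0,\ t_1+t_2\le1\}.$$

Near a point in the supports of both $G_{1,k}$ and $G_{2,k}$, both factors $\lambda_k$ equal $c\delta_k^2$. There $\max_jG_{j,k}$ is a rescaled copy of
$$M(v_1,v_2)=\max\big(0,\psi_{1,k}(v_1),\psi_{2,k}(v_2)\big).$$
If $M=0$, an active $\psi_{j,k}$ has $|v_j|\ge\frac12$, so $\partial M\subset\Delta$. If $M>0$ and both functions are active, then $|v_1|$ and $|v_2|$ agree within a factor $2$, so the two values of $s_k$ differ by at most $1/k$. In that case, and also when only one is active, $\partial M$ lies within $O(1/k)$ of $S$.

Outside the common support, $\max_jG_{j,k}$ locally equals a single $G_{j,k}$. The same calculation for one profile, with Lemma 4.2, puts its subgradients within $O(1/k)$ of $S\cup\Delta$. This proves the inclusion in (20).

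For small $\rho>0$, near the point $-\rho(e^{i/4},e^{i/2})$ the function $M$ is the maximum of two affine functions which agree at that point. The mean of their gradients is $p$. So $p\in K$.

Now let $W$ be any two-dimensional subspace containing $p$, and put $E=\operatorname{conv}(\Delta\cap W)$. We show that $p\notin E$ and that $E$ has positive distance from $(S\cap W)\setminus E$. Note that $S$ consists of unit vectors for the norm $|z_1|+|z_2|$.

Suppose first that $W$ meets each coordinate plane only at $0$. Then $W=\{(z,\alpha z+\beta\bar z)\}$ with $(\alpha,\beta)\ne0$. A point of $S\cap W$ requires
$$\operatorname{Im}\big[\,\overline{\omega'}\,(\alpha\omega e^{-is}+\beta\bar\omega e^{-3is})\big]=0.$$
This nonzero trigonometric polynomial has finitely many zeros in $[0,\frac14]$, so $S\cap W$ is finite. Also $E$ is the convex hull of $0$ and at most three unit vectors, all different from $p$. The norm is strictly convex on $W$, so $p\notin E$.

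Suppose instead that $W$ contains a line $\Lambda$ of a coordinate plane, so that $W=\Lambda+\mathbb Rp$. On $W$ the other coordinate is a real multiple of the corresponding coordinate of $p$. Hence $\Delta\cap W\subset\Lambda$, and $E=\Delta\cap W$ is a point or a segment, not containing $p$. A point of $(S\cap W)\setminus\Lambda$ must have $s=\frac14$, because $\frac12<\pi/3$. The part of $S$ with $s=\frac14$ is compact and disjoint from $\Delta$, while $S\cap\Lambda$ is finite. So the distance is again positive.

Lemma 2.2 now gives $\ell(K)\ge3$. Theorem 3.2 gives $\ell(K)\le d_*(K)\le3$, so both equal $3$. ■

PROOF OF THEOREM 3.1: Theorem 3.2 gives $\ell(K)\le d_*(K)$. If $\ell(K)=0$, then $K=\{0\}$, which occurs for the constraint $z\ge0$.

Let $1\le r=\ell(K)<\infty$. Choose a sequence $p_k\in K$ whose set of cluster points is $K$. For each $k$ there is a $(1/k)$-chain ending at $p_k$ in a subspace $V_k$ of dimension $r$. Lemma 4.1 gives profiles $h_k$ with the common Lipschitz constant $2+\max_{q\in K}|q|$. Define $f$ by (17).

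By Lemma 4.2, $\partial f(0)\subset K$. Since $\lambda_k$ is constant near $0$, we have $\nabla f(y_k)=p_k+4y_k$, so $\partial f(0)=K$. This proves (a) and (6).

For $K$ in convex position, the second assertion of Theorem 3.2 gives $\ell(K)\le d_*(K)-1$. For arbitrary $K$, the same assertion shows that $d_*(K)=1$ forces $K=\{0\}$. Theorem 3.4 and (5) show that $d_*(K)\le2$ forces $\ell(K)\le1$. With (6), these facts give (b). Example 4.3 gives (c). ■

## 5 Further remarks

For sets in convex position, Theorem 3.1 has a purely topological form.

**Corollary 5.1.** *Let $K\ni0$ be compact and in convex position, and let $1\le d\le n+1$. Then $K$ occurs for a flat $d$-presentation if and only if it is a union of compact connected sets, each containing $0$ and spanning at most $d-1$ dimensions.*

PROOF: Combine Theorem 3.1(b) with the observation at the end of Section 2. ■

**Corollary 5.2.** *For $2\le d\le n+1$, there is a normal cone which occurs for a flat presentation by affine maps and $\mathcal C_d$, but for no flat $(d-1)$-presentation.*

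PROOF: For $d=2$ take $K$ to be a nontrivial segment containing $0$. For $d\ge3$ take
$$K=\{(t,t^2,\dots,t^{d-1},0,\dots,0):0\le t\le1\}.$$
This arc is in convex position, and each nontrivial subarc spans $d-1$ dimensions. Apply Corollary 5.1 and Theorem 3.1(a). ■

A sphere through $0$ is a union of circles through $0$ and is not star-shaped, so it has $d_*=3$. This completes the verification of Example 1.2.

**Remark 5.3.** The two bounds in Seidman's conjecture have quite different effects. By Corollary 5.2, every step in the dimension matters. On the other hand, suppose a cone occurs for a flat presentation with nonlinear maps and arbitrary sets in $\mathbb R^d$, where $d\le n$. By Theorem 3.1 it also occurs with affine maps and the single cone $\mathcal C_{d+1}$. If $d\le2$, or if its section is in convex position, then $\mathcal C_d$ already suffices. ■

**Remark 5.4.** Three questions remain open here. When $3\le\ell(K)<\infty$ and $K$ is not in convex position, we have no general criterion for choosing between the two values in (6). Theorem 3.2 allows any tangent cone, but we have proved a converse only for a half-space. Finally, the lower bounds use compactness in $\mathbb R^n$, and we do not claim them in the Banach space setting of [11]. ■
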